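# A convex formulation of variant selection for general floorplans, with error bounded by the dead space

Claude

*Autonomous unpublished manuscript*

**Keywords:** Layout for analog circuits; Non-slicing floorplan; Variant selection; Dead space; Approximation algorithm

## Abstract

Choosing one variant per block to minimize the area of a non-slicing floorplan is strongly NP-hard. We show that this difficulty is governed by the dead space. The variant lists are arbitrary, provided that the dimensions are integers and no variant fits inside another variant of the same block.

For each width we give a convex program, a single minimum-cost flow, that selects discrete variants. It is exact on slicing floorplans. On any floorplan it finds the layout of that width without dead space, if there is one. Scanning the widths gives, in almost linear time for fixed $\varepsilon$, an area within a factor $(1+\varepsilon)\rho(\delta)$ of the minimum. Here $\delta$ is the dead-space fraction of an optimal layout, $\rho(\delta)=1+\sqrt{2\delta}+O(\delta)$, and $\rho(\delta)\le e$. The exponent $1/2$ is optimal unless P = NP.

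For floorplans without empty rooms we also give an exact randomized algorithm. It finds a layout with a given outline and dead space at most $k$ in time $2^{\tilde O(\sqrt k)}$ times a polynomial. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to logarithmic factors.

## 1. Introduction

Layout-aware synthesis of analog circuits builds a layout for every candidate sizing [2]. The floorplan is usually fixed, and each device has several realizations, called variants. Selecting them is therefore an inner step that must be both fast and reliable.

For slicing floorplans, shape functions solve the selection problem exactly [3,4]. For general floorplans, Stockmeyer [4] proved it strongly NP-hard, even when blocks can only be rotated. The classical exact methods use branch and bound [5] or restrict the floorplan to a hierarchy of small patterns [6,7]. Geometric programming [8] and flow-based trust-region methods [9] handle general floorplans, but require continuously deformable blocks of constant area.

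Unutulmaz, Dündar and Fernández [1] pointed out that analog devices do not have constant area. They proved that a compact slicing floorplan has an area convex in its width whenever its blocks do. Their theorem concerns a continuous model, and they recover discrete variants by branch and bound. This leaves open what convexity can guarantee for the discrete problem on a general floorplan. We know of no published approximation guarantee for that problem. Threshold rounding of a linear relaxation, as used for time-cost tradeoffs in [10], would double both dimensions and give a factor of 4.

A *floorplan* is a dissection of a rectangle into $n$ rectangular *rooms*, no four of which meet at a point. Its *walls* are its maximal segments, including the four outer sides. We assign real coordinates $x$ to the vertical walls and $y$ to the horizontal walls, with the left and bottom sides at zero. They determine the width $a_i$ and height $b_i$ of room $i$, and the *outline* $W\times H$.

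Room $i$ has variants $(w_{ij},h_{ij})$, $1\le j\le m_i$. We assume the following:

- The dimensions are positive integers, at most $U$, where $U\ge2$. A room may instead be *empty*, with the single variant $(0,0)$. At least one room holds a block.
- In each list the widths strictly increase and the heights strictly decrease. Discarding a variant that contains another does not change the minimum area.

No convexity is assumed. We write $N=\sum_i m_i$.

A *layout* consists of coordinates and, for each room, a variant with $w_{ij}\le a_i$ and $h_{ij}\le b_i$. Its *dead space* $D$ is $WH$ minus the total area of the chosen variants, and its *dead-space fraction* is $\delta=D/(WH)$. A layout of width at most $W$ is *compact* for $W$ if no layout of width at most $W$ is shorter.

Once the variants are chosen, two longest-path computations push all walls left and down. This *packing* minimizes width and height together, and gives integer coordinates at most $nU$.

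Our main result, Theorem 4, concerns one convex program for each width $W$. The layout it produces has width at most $W$ and height at most

$$H^*+\frac{D^*}{W-W^*}$$

for every layout with outline $W^*\times H^*$, dead space $D^*$ and $W^*<W$. An integrated form of this bound gives the approximation factor $\rho(\delta)\le e$. We also show that the square root of the dead space determines the cost of solving the problem exactly.

Several ingredients are classical. The correspondence between dissections and flows is due to Brooks, Smith, Stone and Tutte [11]. Our program is a monotone network in the sense of Minty [12], with the staircase of each block as its characteristic. For freely deformable blocks of constant area, layouts without dead space were constructed in [13], and our objective becomes that of Abrams and Kenyon [15]. Eppstein et al. [14] proved uniqueness of such layouts, for a fixed outline and any strictly monotone size measure. The closest analyses we know are the bicriteria bound for selfish routing [16] and the 1.71-approximation for partitioning an order into chains and antichains [18], which builds on the flow algorithm of Frank [17]. Our contribution is the comparison with layouts that have dead space, and the algorithms and lower bounds that come with it.

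Section 2 gives the formulation. Sections 3 and 4 treat layouts without and with dead space. Section 5 covers slicing floorplans and analog constraints. The exact algorithm is in Section 6, the lower bounds are in Section 7, and Section 8 concludes.

## 2. Convex formulation for any floorplan

Let $G$ have a vertex for each horizontal wall and an arc for each room, directed from its bottom wall to its top wall. This graph is acyclic, and every vertex lies on a path from the bottom side to the top side. A *flow* is a real vector on the arcs that is conserved at all inner walls. Its value $|a|$ is the total leaving the bottom side. We first recall the correspondence of [11].

**Theorem 1.** *The room widths given by coordinates $x$ form a flow of value $W$, and every flow arises from exactly one $x$. The same holds for heights, with the directions exchanged. For any $x$ and any $y$, possibly taken from different layouts,*

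$$\sum_i a_i b_i=WH. \tag{1}$$

**Proof.** The rooms on either side of a horizontal wall form a row between the two vertical walls at its ends. Their widths telescope, which gives conservation and the value $W$. The linear map $x\mapsto a$ is injective, since every vertical wall is reached from the left side through rooms.

Each end of an inner wall creates two room corners, so there are $n-1$ inner walls. If there are $v$ horizontal and $v'$ vertical walls in all, then $v+v'=n+3$. As $G$ is connected, the flows form a space of dimension $n-(v-2)=v'-1$. This is the number of free coordinates in $x$, so the map is onto.

Finally, write each $b_i$ as a difference of two $y$-coordinates. By conservation, all terms of the sum in (1) cancel except that of the top side, which is $WH$. □

For $u\ge w_{i1}$, define

$$h_i(u)=\min\{h_{ij}:w_{ij}\le u\},\qquad \varphi_i(u)=\int_{w_{i1}}^{u}h_i(z)\,dz. \tag{2}$$

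Put $\varphi_i(u)=-\infty$ for $u<w_{i1}$. The staircase $h_i$ is non-increasing, so $\varphi_i$ is concave for every variant list.

Let $W_0$ be the width obtained by packing the narrowest variants. For $W\ge W_0$, consider

$$\Phi(W)=\max\Big\{\sum_i\varphi_i(a_i):\ a\text{ is a flow of value }W\Big\}. \tag{3}$$

Take an optimal flow $a$, choose in each room the widest variant of width at most $a_i$, and pack. We call the result $L(W)$. Our statements hold for every choice of optimal flow.

A room is *tight* if some variant fits in it, but none fits with slack in both directions. Equivalently, $b_i$ is a supergradient of $\varphi_i$ at $a_i$. A layout is tight if all its rooms are.

**Theorem 2.** *The function $\Phi$ is concave, and affine between consecutive integers. Let $\eta$ be its right derivative.*

*(a) Every optimal flow in (3) is the width vector of a tight layout of height $\eta(W)$. Hence $L(W)$ has width at most $W$ and height at most $\eta(W)$.*

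*(b) If a tight layout has outline $W\times H$, then $\eta(u)\ge H$ for $W_0\le u<W$.*

*(c) For integer $W=O(nU)$, the layout $L(W)$ can be computed deterministically in time $N^{1+o(1)}\log^2U$.*

**Proof.** Replace arc $i$ by a compulsory flow $w_{i1}$ and $m_i$ parallel arcs. The $j$-th has cost $-h_{ij}$ and capacity $w_{i,j+1}-w_{ij}$, and the last is uncapacitated. The costs increase with $j$, so (3) is a minimum-cost flow problem with $N$ arcs. In particular, $\Phi$ is concave.

By integrality of flow polytopes, a feasible flow with value between integers $m$ and $m+1$ is a convex combination of feasible flows of values $m$ and $m+1$. Thus $\Phi$ lies on or below its chord on $[m,m+1]$. By concavity it equals the chord.

For (a), let $a$ be optimal and put $H=\eta(W)$. Since $H$ is a supergradient of $\Phi$ at $W$, the flow $a$ maximizes $\sum_i\varphi_i(a_i')-H|a'|$ over all flows $a'$. Linear programming duality gives supergradients $b_i$ of $\varphi_i$ at $a_i$ such that

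$$\sum_i b_ia_i'=H|a'|\quad\text{for every flow }a'.$$

Unit flows along paths show that all bottom-to-top paths have $b$-length $H$. Consequently all paths from the bottom to a given wall have the same length, which we take as its $y$-coordinate. The resulting layout is tight. Since $b_i\ge h_i(a_i)$, the variants chosen for $L(W)$ fit in it.

For (b), let $a,b$ belong to the tight layout, and let $a'$ be optimal for $u$. By tightness and (1),

$$\Phi(u)\le\sum_i\big(\varphi_i(a_i)+b_i(a_i'-a_i)\big)\le\Phi(W)-H(W-u).$$

So the mean of the non-increasing function $\eta$ on $[u,W]$ is at least $H$.

For (c), the uncapacitated arcs may be given capacity $W$. We use Theorem 1.1 of [19]: an exact minimum-cost flow on $m$ arcs, with integer demands and capacities bounded by $U'$ and integer costs bounded by $C'$, is computed deterministically in time $m^{1+o(1)}\log U'\log C'$. □

Since $\eta(W)=\eta(\lfloor W\rfloor)$, only integer widths ever need to be solved.

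## 3. Variant selection without dead space

Let $L^*$ be any layout, with outline $W^*\times H^*$, rooms $a_i^*\times b_i^*$ and variants $(w_i^*,h_i^*)$. By (1), its dead space $D^*$ is the sum of the non-negative numbers

$$d_i=a_i^*b_i^*-w_i^*h_i^*.$$

Let $a$ be optimal in (3) for a width $W$, and put

$$t_i=\varphi_i(a_i)-\varphi_i(a_i^*)-b_i^*(a_i-a_i^*)=\int_{a_i}^{a_i^*}\big(b_i^*-h_i(u)\big)\,du. \tag{4}$$

If $a_i\ge a_i^*$, then $t_i\le0$, because $h_i(u)\le b_i^*$ for $u\ge a_i^*$. Summing (4), and using (1) and $\sum_i\varphi_i(a_i^*)\le\Phi(W^*)$, gives

$$\sum_i t_i\ \ge\ \Phi(W)-\Phi(W^*)-H^*(W-W^*)=\int_{W^*}^{W}\big(\eta(u)-H^*\big)\,du. \tag{5}$$

**Theorem 3.** *If a layout $L^*$ of width $W$ has no dead space, then $L(W)$ has the same variants and the same outline. Thus one minimum-cost flow decides whether such a layout exists, and finds it.*

**Proof.** Every $d_i$ is zero. Hence each block fills its room, and each empty room has zero area.

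Suppose that $a_i<a_i^*$. If room $i$ holds a block, then $h_i(u)>h_i^*=b_i^*$ on $[a_i,a_i^*)$, so $t_i<0$. If it is empty, then $b_i^*=0$ and $t_i=0$.

Thus no $t_i$ is positive, while their sum is non-negative by (5). It follows that $a_i\ge w_i^*$ for every block. But

$$\sum_i a_ib_i^*=WH^*=\sum_i w_i^*h_i^*,$$

so $a_i=w_i^*$ for every block, and $L(W)$ selects the variants of $L^*$. Its width and height are at most $W$ and $H^*$. Its area is at least the total block area $WH^*$, so the outlines agree. □

## 4. Variant selection with dead space

**Theorem 4.** *For every layout $L^*$ and every $W>W^*$,*

$$\int_{W^*}^{W}\big(\eta(u)-H^*\big)\,du\le D^*. \tag{6}$$

*Consequently, $L(W)$ has height at most $H^*+D^*/(W-W^*)$.*

**Proof.** By (5), it suffices to prove $t_i\le d_i$. This is already known if $a_i\ge a_i^*$, so let $a_i<a_i^*$.

For $u<w_i^*$ we have $h_i(u)\ge h_i^*$, so the integrand in (4) is at most $b_i^*-h_i^*$. For $u\ge w_i^*$ it is at most $b_i^*$. Both bounds are non-negative. Therefore

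$$t_i\le w_i^*(b_i^*-h_i^*)+(a_i^*-w_i^*)b_i^*=d_i.$$

Since $\eta$ is non-increasing, the integral in (6) is at least $(W-W^*)(\eta(W)-H^*)$. Theorem 2(a) gives the bound on the height. □

In particular, suppose that a given outline admits a layout with dead-space fraction at most $\delta$. One flow computation then produces a layout within a factor $1+\sqrt\delta$ of that outline in each direction.

Inequality (6) can be an equality. Take four rooms arranged as a pinwheel around an empty room, each with the variants $(1,m)$ and $(m,1)$. The pinwheel packing has outline $(m+1)\times(m+1)$ and dead space $(m-1)^2$. Making the four rooms $m\times m$ and the center $0\times0$ gives a tight layout of outline $2m\times2m$. By Theorem 2(b), the integral up to $W=2m$ is at least $(m-1)^2$.

For $0\le\delta\le1$, let $\rho(\delta)$ be the unique solution in $[1,e]$ of

$$\rho\ln\rho-\rho+1=\delta. \tag{7}$$

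Expanding at $\rho=1$ gives $\rho(\delta)=1+\sqrt{2\delta}+O(\delta)$.

**Theorem 5.** *Let $0<\varepsilon\le1$, and let $\delta$ be the dead-space fraction of a minimum-area layout. Without knowledge of $\delta$, a layout of area at most $(1+\varepsilon)\rho(\delta)$ times the minimum can be computed in time $\varepsilon^{-1}N^{1+o(1)}\log^3U$. With $O(nU)$ flow computations, the factor is $\rho(\delta)$.*

**Proof.** Compute $L(W)$ for all $W=\lfloor(1+\varepsilon)^j\rfloor$ in $[W_0,6nU]$, and return the layout of smallest area $A$. The time bound follows from Theorem 2(c).

Let $L^*$ be the minimum-area layout, so that $W^*\le nU$. For $u\in[W^*,eW^*]$, let $u'$ be the smallest power of $1+\varepsilon$ that is at least $u$. The width $\lfloor u'\rfloor$ was tried, and so

$$A\le u'\,\eta(u')\le(1+\varepsilon)\,u\,\eta(u).$$

Put $r=A/((1+\varepsilon)W^*H^*)$. Then $\eta(u)\ge rW^*H^*/u$ on this interval. Applying (6) with $W=sW^*$ gives

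$$r\ln s-(s-1)\le\delta\qquad(1<s\le e).$$

If $\delta>0$, take $s=\rho(\delta)$ and use (7) to obtain $r\le\rho(\delta)$. If $\delta=0$, let $s$ tend to 1 to obtain $r\le1$.

When every integer width is tried, $A\le\lfloor u\rfloor\,\eta(\lfloor u\rfloor)\le u\,\eta(u)$. The same argument then applies with $\varepsilon=0$. □

## 5. Slicing floorplans and analog constraints

On slicing floorplans, dead space causes no error.

**Theorem 6.** *If the floorplan is slicing, then $L(W)$ is compact for every integer $W\ge W_0$.*

**Proof.** By Theorem 2 there is a tight layout of width $W+\frac12$ and height $\eta(W)$. Suppose that another layout is smaller in both directions.

Consider the first cut of the floorplan. Along the cut, both parts are smaller in the second layout. Across the cut, at least one part is smaller. So one part is smaller in both directions. Repeating the argument, we reach a single room that is smaller in both directions, which contradicts tightness.

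Hence every layout of width at most $W$ has height at least $\eta(W)$. □

We now add the constraints of [1, Theorem 8]. A *proximity constraint* reserves fixed margins around a block.

A *symmetry constraint* concerns a rectangle formed by rooms whose mirror image, horizontal or vertical, has the same wall structure. Corresponding rooms have the same variant list, margins included. They must receive the same dimensions and the same variant. Several such rectangles are allowed, and they may be nested. Matching between arbitrary distant blocks is not covered.

**Theorem 7.** *The construction of $L(W)$ can be modified to satisfy these constraints, so that the guarantees of Theorems 3–6 remain valid. Margins count as block area. The additional work is almost linear in the size of the constraints.*

**Proof.** Adding the margins to all variants of a block preserves the order of its list.

Each symmetry constraint defines a permutation of the rooms that fixes those outside its rectangle. The inner walls of the rectangle do not extend beyond it, so they can be reflected without moving any other wall. The permutation therefore maps width vectors to width vectors and height vectors to height vectors. It preserves the outline and the objective of (3).

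Average an optimal flow over the group generated by these permutations. This amounts to averaging over each orbit of rooms. By concavity the result is optimal, and it selects the same variant throughout each orbit.

Pack these variants, then average the room dimensions over the orbits. The outline is unchanged, every variant still fits, and corresponding rooms have equal dimensions. Centering each block, with its margins, in its room gives the required symmetry. The variants and the outline are those of a valid choice of $L(W)$, so the guarantees apply. □

## 6. Exact variant selection with little dead space

Fix integers $W$, $H$ and $k\ge2$. Call a layout *admissible* if it has outline $W\times H$ and dead space at most $k$. Symmetry constraints are not imposed in this section. We first locate all admissible layouts near one computable selection.

**Theorem 8.** *In polynomial time, one can either conclude that no layout is admissible, or find variants $(w_i^\circ,h_i^\circ)$ such that every admissible layout $L^*$ satisfies*

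$$\sum_i|w_i^\circ-w_i^*|\,|h_i^\circ-h_i^*|\le4k. \tag{8}$$

**Proof.** Use linear programming to find coordinates with outline $W\times H$, and weights $\lambda_{ij}\ge0$ with $\sum_j\lambda_{ij}=1$, such that

$$a_i\ge\sum_j\lambda_{ij}w_{ij},\qquad b_i\ge\sum_j\lambda_{ij}h_{ij},\qquad \sum_{i,j}\lambda_{ij}w_{ij}h_{ij}\ge WH-k.$$

Every admissible layout gives a solution, so we may assume that one is found. Expanding the product and applying (1) twice yields

$$\sum_{i,j}\lambda_{ij}(w_{ij}-w_i^*)(h_i^*-h_{ij})\le\sum_i(a_ib_i^*+a_i^*b_i)-2(WH-k)=2k.$$

Each product $(w_{ij}-w_i^*)(h_i^*-h_{ij})$ is non-negative, and grows as $j$ moves away from the variant used in $L^*$.

Let $(w_i^\circ,h_i^\circ)$ be a median variant for the weights $\lambda_{ij}$. At least half of the weight lies at the median or beyond it, as seen from the variant of $L^*$. The contribution of room $i$ is therefore at least half of its term in (8). □

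The next theorem uses a result of Marx, Pilipczuk and Pilipczuk [20], which we state for planar graphs. Here $\tilde O$ hides factors polynomial in the logarithm of its argument.

> Given a planar graph $B$ and an integer $\ell$, one can sample in randomized polynomial time an induced subgraph $B'$ and a tree decomposition of $B'$ of width $\ell^{O(1)}$ with the following property. For each set $Z$ of at most $\ell$ vertices, with probability at least $2^{-\tilde O(\sqrt\ell)}|V(B)|^{-O(1)}$, the subgraph $B'$ contains $Z$ and every bag contains $\tilde O(\sqrt\ell)$ vertices of $Z$.

**Theorem 9.** *For floorplans without empty rooms, there is a randomized algorithm with running time $2^{\tilde O(\sqrt k)}(N\log U)^{O(1)}$ that returns only admissible layouts. If one exists, it returns one with probability at least $2/3$.*

**Proof.** Apply Theorem 8, and write the unknown room dimensions as

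$$(w_i^\circ+\alpha_i)\times(h_i^\circ+\beta_i).$$

By Theorem 1, the corrections $(\alpha_i,\beta_i)$ describe coordinates with outline $W\times H$ exactly when one flow equation holds at each wall. The equation prescribes a signed sum over the rooms along that wall. It involves $\alpha$ for a horizontal wall and $\beta$ for a vertical wall.

Let the cost of a correction be the least dead space left in its room by a fitting variant, or infinity if none fits. The zero correction has cost zero. We seek corrections that satisfy the wall equations and have total cost at most $k$.

Suppose that $L^*$ is admissible. We may take its coordinates to be integers, by packing it and restoring the right and top sides. All dimensions are at least 1, so $a_i^*-w_i^*\le d_i$ and $b_i^*-h_i^*\le d_i$. Distinct variants differ by at least 1 in both dimensions. Together with (8), this shows that at most $5k$ rooms have a nonzero correction, and that

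$$\sum_i|\alpha_i|\le5k,\qquad\sum_i|\beta_i|\le5k. \tag{9}$$

Let $B$ be the graph that joins each room to its four walls. It is planar, because the interiors of the walls are disjoint and can be contracted to points. Let $Z$ consist of the rooms with a nonzero correction and their walls, so that $|Z|\le25k$.

Sample $B'$ and its decomposition with $\ell=25k$. Force a zero correction in each room that is outside $B'$ or has a wall outside $B'$. Discard the sample if the equation of a wall outside $B'$ then fails.

Run dynamic programming on a nice form of the decomposition, in which each edge is introduced once. A state records the correction of each room in the bag and the partial signed sum of each wall in the bag. Introducing an edge adds the signed correction of its room to the sum of its wall. At a join, corrections must agree and partial sums are added. A room is charged its cost when it is forgotten, and the equation of a wall is checked when it is forgotten. For each state we store the least cost.

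Keep only states whose entries are integers in $[-5k,5k]$ and which are nonzero at no more than $q=\tilde O(\sqrt k)$ vertices, where $q$ is the bound in the quoted result. There are $k^{O(q)}=2^{\tilde O(\sqrt k)}$ such states per bag.

Any solution of cost at most $k$ is admissible. If the sample is successful for $Z$, all states induced by $L^*$ are kept, since they vanish outside $Z$ and are bounded by (9). Repeating the sampling $2^{\tilde O(\sqrt k)}n^{O(1)}$ times gives the stated probability. □

If some minimum-area layout has dead space at most $k$, trying all outlines therefore finds the minimum area in randomized time $2^{\tilde O(\sqrt k)}(NU)^{O(1)}$.

## 7. Optimality of the dependence on dead space

Both lower bounds rest on one reduction. NP-hardness itself is due to Stockmeyer [4]. We give a construction because we need its area to be quadratic.

**Theorem 10.** *From a 3-CNF formula with $M$ literal occurrences, one can construct in polynomial time a floorplan and integers $W,H=O(M)$ such that a layout of outline $W\times H$ exists if and only if the formula is satisfiable. No room is empty, and each block has at most two variants, with dimensions $O(M)$.*

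**Proof.** Replace each literal $\neg z$ by a new variable $z'$, and add the clauses $z\vee z'$ and $\neg z\vee\neg z'$. Every clause is now entirely positive or entirely negative. Remove repeated literals and list the positive clauses first. Let there be $p$ variables, and let clause $q$ have $s_q$ literals. Put $S_q=\sum_{q'\le q}(s_{q'}-1)$, with $S_0=0$, and let $S$ be the last of these sums.

*The floorplan.* Start with a table of $R=2+\sum_q s_q$ rows and $C=2p+2$ columns. The outermost rows and columns form a frame. Each variable has two consecutive columns, and clause $q$ has $s_q$ consecutive rows. Variables run from left to right and clauses from bottom to top.

Break the inner grid lines at their crossings. Let $x_{r,c}$ be the wall between columns $c$ and $c+1$ in row $r$. Let $y_{r,c}$ be the wall between rows $r$ and $r+1$ in column $c$. Replace each crossing by a pinwheel whose central room has left wall $x_{r,c}$, right wall $x_{r+1,c}$, bottom wall $y_{r,c+1}$ and top wall $y_{r,c}$.

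The base coordinates $x_{r,c}=r+c$ and $y_{r,c}=r+C-c$, in the outline $(R+C)\times(R+C)$, give every room positive integer dimensions. A *demand* $(f,g)$ is the variant that exceeds the base dimensions of its room by $f$ in width and $g$ in height. Every room has the single demand $(0,0)$, with these exceptions:

- In the bottom frame row, the right column of each variable has demand $(1,0)$. In the top frame row, its left column has that demand.
- In the right frame column, the top row of clause $q$ has demand $(0,s_q-1)$. In the left frame column, its bottom row has that demand.
- The literals of each clause are assigned to its rows, from bottom to top, in decreasing order of variable index. A positive literal occupies the left column of its variable, and a negative literal the right column. Its room has the two demands $(1,0)$ and $(0,1)$.

Set $W=R+C+p$ and $H=R+C+S$. Write $X_{r,c}$ and $Y_{r,c}$ for the displacements from the base coordinates. The central rooms require exactly that

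$$X_{r,c}\le X_{r+1,c},\qquad Y_{r,c+1}\le Y_{r,c}. \tag{10}$$

*A layout gives an assignment.* Consider the grid line that has the left frame column and the first $v$ variables on its left. Its displacement is at least $v$ in the bottom row and at most $v$ in the top row. By (10) it equals $v$ in every row. In the same way, the frame columns force displacement $S_q$ along the whole line above the first $q$ clauses.

If a positive literal of variable $v$ uses $(1,0)$, the middle line of that variable has displacement $v$ in its row. If a negative literal uses $(1,0)$, this displacement is $v-1$ in its row. Negative literals lie above positive ones, so by (10) both cannot happen. All literals that use $(1,0)$ can thus be made true together.

Suppose that every literal of clause $q$ uses $(0,1)$. Go up through their rooms, moving left between consecutive rooms. Each room raises $Y$ by at least 1, and moving left does not lower it. This gives $S_q\ge S_{q-1}+s_q$, a contradiction. So every clause has a true literal.

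*An assignment gives a layout.* Give the separating lines the displacements just found. Displace the middle line of variable $v$ by $v-1$ in the bottom row and by $v$ in the top row. In all other rows, use $v$ if the variable is true and $v-1$ if it is false.

In each clause choose a true literal. Outside the frame columns, give its row extra height 0 and every other row of the clause extra height 1. Displace the inner lines of clause $q$ by $S_{q-1}$ in the right frame column and by $S_q$ in the left frame column. Then (10) holds, each chosen literal meets demand $(1,0)$, the other literals meet $(0,1)$, and all remaining demands are met. □

The randomized Exponential Time Hypothesis, together with the sparsification lemma [21], excludes bounded-error algorithms for 3-SAT that run in time $2^{o(M)}$.

**Theorem 11.** *The following hold even for floorplans without empty rooms, with polynomially bounded dimensions and at most two variants per block.*

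*(a) Under the randomized Exponential Time Hypothesis, the problem of Theorem 9 cannot be solved in time $2^{o(\sqrt k)}(NU)^{O(1)}$.*

*(b) Fix $\kappa,\gamma>0$. Unless P = NP, no polynomial-time algorithm always returns an area within a factor $1+\kappa\delta^{1/2+\gamma}$ of the minimum, where $\delta$ is the dead-space fraction of a minimum-area layout.*

**Proof.** For (a), use Theorem 10 with $k=WH=O(M^2)$.

For (b), choose a polynomially bounded integer $K>\max(W,H)$ with

$$K^{2\gamma}>\kappa\,(WH)^{1/2+\gamma}.$$

Add a rigid block of size $(K-W)\times H$ to the right of the floorplan of Theorem 10. Then add a rigid block of size $K\times(K-H)$ above both. Every layout now has width and height at least $K$.

If the formula is satisfiable, the minimum area is $K^2$ and $\delta\le WH/K^2$. By the choice of $K$, the algorithm returns an area below $K(K+1)$. If the formula is unsatisfiable, every packed layout has width or height at least $K+1$, so every area is at least $K(K+1)$. The algorithm would therefore decide 3-SAT. □

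## 8. Conclusion

The integral of a block's staircase is concave, whatever its variants are. Maximizing the sum of these integrals selects discrete variants on any floorplan with one flow computation. The selection is exact on slicing floorplans and recovers layouts without dead space. In general its error is bounded by the dead space, which gives an area within a factor $(1+\varepsilon)e$ of the minimum in almost linear time. Under the stated complexity assumptions, neither the exponent in the error $O(\sqrt\delta)$ nor the square root in the exact running time $2^{\tilde O(\sqrt k)}$ can be improved.

We do not claim that the constant $e$ is optimal. The instances of Theorem 11(b) have $\delta$ tending to zero, so they do not exclude a polynomial-time approximation scheme. All guarantees are worst-case bounds, and no experiments are reported.
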